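# Collider-Faithfulness Can Be Exponentially More Fragile than Its Single-Set Relaxation in Sparse Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from finite samples needs its faithfulness assumption to hold with a margin. Ng, Zheng, Zhang and Zhang weakened faithfulness in two steps: first to the parents of colliders, and then to a single conditioning set for each such pair. We determine the order of the cost of undoing any part of the second step. We work in their simulation model, an Erdős–Rényi DAG with $d$ variables and expected degree $c$, weights uniform on $\pm[0.2,0.8]$, and Gaussian noise with variances uniform on $[1,2]$.

For fixed $c$, the single-set margins converge in law to positive limits. If conditioning sets may omit up to $k$ variables, the margins decay at most exponentially in $k$, in probability. For every fixed $c>1$ and each $k\le d$, they are exponentially small in $k$ with probability bounded away from zero. With such probability, triangle-, adjacency- and orientation-faithfulness therefore each have margin exponentially small in $d$. The threshold $c=1$ is sharp for the collider margins. We also give a DAG of maximum degree three and a parameter box of constant side length on which every model has a constant single-set margin and a triangle-faithfulness margin of at most $0.8^d$.

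## 1 Introduction

The usual defence of faithfulness is that, for a given directed acyclic graph (DAG), the unfaithful parameters have measure zero [13]. Finite-sample guarantees need more, namely that the relevant dependences stay away from zero [4]. This is one reason to study weaker assumptions, such as adjacency- and orientation-faithfulness [11] and triangle-faithfulness [16]. These concern only nearby pairs of variables, but they still involve exponentially many conditioning sets for each pair.

Ng et al. [9] went further. Their shielded- and unshielded-collider-faithfulness assumptions (SCF and UCF) concern only the parents of colliders. Their single versions (SSCF and SUCF) keep only the conditioning set consisting of all other variables. Building on Loh and Bühlmann [6], they proved that SSCF holds exactly when the support of the inverse covariance matrix is a super-structure, that is, contains the true skeleton. Jahn et al. [3] have since generalized this condition. The case in [9] that SSCF is far more robust than the earlier assumptions rests on set inclusions and simulations. It leaves open whether the robustness persists in high dimension, and whether it extends to the stronger assumptions.

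The closest quantitative work is by Uhler et al. [15]. For weights uniform on $[-1,1]$, they bound from below the volume of nearly unfaithful parameters on trees, cycles and $K_{2,d-2}$. Their bounds force an exponentially small margin only for the last family, which has vertices of degree $d-2$. They treat random DAGs, and weights bounded away from zero, by simulation. Lin et al. [5] study such volumes for a fixed graph as the margin tends to zero.

For full faithfulness a tiny margin is unsurprising, because the ends of a long path are weakly dependent. We show that it also occurs in sparse graphs between two variables joined by a strong edge. Whether a distant variable is conditioned on changes their partial correlation slightly. Many such choices act as the digits of an expansion, and they can tune the partial correlation to within $e^{-\Omega(d)}$ of zero.

**Contributions.** All results are for linear Gaussian models with the parameter ranges of [9].

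- We construct a DAG of degree three and a parameter box of constant side length, throughout which SSCF has a constant margin and SCF has an exponentially small one (Theorem 1).
- For random DAGs of fixed expected degree $c$, we find the limit laws of the SSCF and SUCF margins (Theorem 2).
- In the same model, allowing $k$ omitted variables costs at most a factor exponential in $k$. For every $c>1$ such a loss occurs with probability bounded away from zero, while for $c<1$ the total loss is at most logarithmic in $d$, in probability (Theorems 3 and 4).
- For fixed $c>1$, we deduce an exponential sample lower bound for skeleton searches that test every conditioning set (Corollary 5).

**Paper organization.** Section 2 gives the assumptions and the model. Section 3 defines the margins and presents the example. Section 4 treats random DAGs, and Section 5 concludes. The proofs are in Appendix A.

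## 2 Background

### 2.1 Collider-Faithfulness Assumptions

Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$. A collider $i\to y\leftarrow j$ is *shielded* if $i$ and $j$ are adjacent, and *unshielded* otherwise. The following assumptions are from [9].

**Assumption 1 (SCF and UCF).** For each shielded (respectively, unshielded) collider $i\to y\leftarrow j$, the variables $X_i$ and $X_j$ are dependent given $X_S$ whenever $y\in S\subseteq V\setminus\{i,j\}$.

**Assumption 2 (SSCF and SUCF).** The same is required only for $S=V\setminus\{i,j\}$.

Every dependence required by SCF is also required by triangle- and adjacency-faithfulness. Every dependence required by UCF is also required by orientation-faithfulness. Upper bounds on the margins of SCF and UCF thus apply to those assumptions too.

### 2.2 Random Linear Structural Equation Model

Let $X_v=\sum_u B_{uv}X_u+N_v$, with independent noises $N_v\sim\mathcal N(0,\sigma_v^2)$. Throughout, $|B_{uv}|\in[0.2,0.8]$ on edges, $B_{uv}=0$ elsewhere, and $\sigma_v^2\in[1,2]$. The inverse covariance matrix is $\Theta=(I-B)\Omega^{-1}(I-B)^{\mathsf T}$, where $\Omega=\operatorname{diag}(\sigma_v^2)$. For $i\ne j$,

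$$\Theta_{ij}=-\frac{B_{ij}}{\sigma_j^2}-\frac{B_{ji}}{\sigma_i^2}+\sum_y\frac{B_{iy}B_{jy}}{\sigma_y^2}.\tag{1}$$

In the random model $\mathrm{ER}(d,c)$, each edge $u\to v$ with $u<v$ is present independently with probability $p=c/d$. The weights and variances are independent and uniform on their ranges, so each weight has density $5/6$ on its support.

## 3 Margins of Collider-Faithfulness

We first interpolate between Assumptions 1 and 2, and then separate them by an example.

### 3.1 Omitting Variables from the Conditioning Set

For $U\subseteq V\setminus\{i,j\}$, let $K(U)$ be the inverse covariance matrix of $(X_i,X_j)$ given all variables outside $U\cup\{i,j\}$. Its off-diagonal entry is

$$K_{ij}(U)=\Theta_{ij}-\Theta_{iU}\Theta_{UU}^{-1}\Theta_{Uj}.$$

Define

$$m_k^{\rm sh}=\min\bigl\{|K_{ij}(U)|:\ i\to y\leftarrow j\text{ is shielded},\ U\subseteq V\setminus\{i,j,y\},\ |U|\le k\bigr\},$$

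with $\min\emptyset=\infty$. Define $m_k^{\rm un}$ in the same way for unshielded colliders. Then $m_0^{\rm sh}$ and $m_0^{\rm un}$ are the margins of SSCF and SUCF, on the scale used in [9]. At the other end, $m_d^{\rm sh}$ and $m_d^{\rm un}$ are the margins of SCF and UCF.

**Remark 1.** The partial correlation is $-K_{ij}/\sqrt{K_{ii}K_{jj}}$. In our exponential upper bounds $K_{ii},K_{jj}\ge1/2$, so those bounds hold for partial correlations up to a factor $2$. In general $K_{ii}\le\Theta_{ii}\le1+\deg(i)$, so our lower bounds transfer up to a factor of one plus the maximum degree.

### 3.2 A Box of Nearly Unfaithful Models

**Theorem 1.** *For every odd $d\ge5$, there are a DAG on $d$ vertices with maximum degree three and a box of weights and variances such that every model in the box satisfies*

$$m_0^{\rm sh}\ge0.05,\qquad m_0^{\rm un}\ge0.05,\qquad m_d^{\rm sh}\le0.8^d.$$

*All side lengths of the box are bounded below by a positive absolute constant.*

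The DAG is a triangle attached to a comb. At the centre of the box, perturbing every parameter by a small constant does not remove the near-violation. It only changes the conditioning set that exhibits it.

**Remark 2.** On the infinite comb, with infinite conditioning sets allowed, every model in the box violates SCF exactly. The measure-zero argument for faithfulness thus fails for infinite DAGs of degree three.

## 4 Margins in Random DAGs

We now show that the same separation arises in $\mathrm{ER}(d,c)$.

### 4.1 A Single Conditioning Set

Let $w_1,\dots,w_4$ be independent weights and $s_1,s_2$ independent variances. Put

$$\xi=\frac{w_1w_2}{s_1}-\frac{w_3}{s_2},\qquad \xi'=\frac{w_1w_2}{s_1}+\frac{w_3w_4}{s_2}.$$

**Theorem 2.** *In $\mathrm{ER}(d,c)$ the following hold.*

*(a) For all $c\le d$ and $0<x<0.02$, we have $\mathbb P(m_0^{\rm sh}\le x)\le c^3x$ and $\mathbb P(m_0^{\rm un}\le x)\le c^4x$.*

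*(b) For fixed $c>0$, as $d\to\infty$,*

$$\mathbb P(m_0^{\rm sh}>x)\to\exp\Bigl(-\tfrac{c^3}{6}\,\mathbb P(|\xi|\le x)\Bigr)\quad(x>0),$$

$$\mathbb P(m_0^{\rm un}>x)\to\exp\Bigl(-\tfrac{c^4}{24}\,\mathbb P(|\xi'|\le x)\Bigr)\quad(0<x<0.02).$$

*The second probability tends to zero for $x>0.02$. The minimum of $|\Theta_{ij}|$ over all edges equals $\min(0.1,m_0^{\rm sh})+o_P(1)$.*

Figure 2 of [9] plots the minima of $|\Theta_{ij}|$ over edges and over non-adjacent spouses. Both decrease with $d$, to about $0.1$ and $0.025$ at $d=1000$. Theorem 2 shows that they have positive limits in law, with upper endpoints $0.1$ and $0.02$.

### 4.2 Many Conditioning Sets

Each omitted variable costs at most a constant factor, whatever the dimension.

**Theorem 3.** *Fix $c>0$ and consider $\mathrm{ER}(d,c)$.*

*(a) There is $C=C(c)$ such that, for all $d\ge c$ and $x>0$,*

$$\mathbb P\Bigl(\min(m_k^{\rm sh},m_k^{\rm un})\ge xe^{-Ck}\text{ for all }k\ge0\Bigr)\ge1-Cx^{1/4}.$$

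*(b) If $c<1$, then $1/m_d^{\rm sh}=O_P(1)$ and $1/m_d^{\rm un}=O_P(\log d)$.*

Our main result is that part (a) has the right order as soon as $c>1$.

**Theorem 4.** *Let $m_k$ denote either $m_k^{\rm sh}$ or $m_k^{\rm un}$ in $\mathrm{ER}(d,c)$.*

*(a) For each $c>1$ there are $\delta,C,d_0>0$ such that, for all $d\ge d_0$ and each $1\le k\le d$,*

$$\mathbb P\bigl(m_k\le Ce^{-\delta k}\bigr)\ge\delta.$$

*The constants are uniform for $c$ in a compact subset of $(1,\infty)$.*

*(b) There are absolute constants $\delta,C>0$ such that, for $3\le c\le\delta d$,*

$$\mathbb P\bigl(m_d\le Ce^{-\delta d/c}\bigr)\ge1-e^{-\delta c}.$$

For shielded colliders the probability in (a) cannot tend to one, since the graph is triangle-free with limiting probability $e^{-c^3/6}$. If $c\to\infty$ and $c=o(d/\log d)$, the separation does hold with probability tending to one. The single-set margins are then at least $c^{-5}$ by Theorem 2(a), while the SCF and UCF margins are smaller than every fixed power of $1/d$.

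**Remark 3.** Spirtes and Zhang [14] obtain uniform consistency from a quantitative form of triangle-faithfulness. It asks that the relevant partial correlations be at least a constant $\kappa$ times the edge coefficient. The edges exhibited in Theorems 1 and 4 have coefficients bounded away from zero, also after standardization. In those models, with $c$ fixed, the assumption can hold only for $\kappa=e^{-\Omega(d)}$.

### 4.3 Consequence for Super-Structure Estimation

Call a skeleton search *exhaustive* if it deletes the edge $i-j$ whenever a test accepts conditional independence for some conditioning set, with all sets tried. The SGS algorithm [13] and its very conservative version [14] begin in this way.

**Corollary 5.** *Fix $c>1$ and $\alpha<1$, and let $\delta$ be as in Theorem 4(a). Suppose that an exhaustive search uses tests of level at most $\alpha$ under every Gaussian null hypothesis. Given $n\le e^{\delta d}$ samples from $\mathrm{ER}(d,c)$, it deletes a true edge with probability at least $\delta(1-\alpha)-o(1)$.*

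In contrast, polylogarithmically many samples suffice for the super-structure of [9]. Misra et al. [8] recover the support of $\Theta$ with high probability from $O(\Delta\rho^{-2}\log d)$ samples. Here $\Delta$ bounds the degree of the support, and $\rho$ is a lower bound on the nonzero values of $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$. For fixed $c$, the DAG has maximum degree $O(\log d)$ with high probability. By Theorem 2(a), $O(x^{-2}\log^5d)$ samples therefore succeed with probability $1-O(x)-o(1)$.

## 5 Conclusion

In the simulation model of [9] with fixed expected degree above one, the constant margins of SSCF and SUCF do not extend even to the next assumptions in the hierarchy. With probability bounded away from zero, allowing $k$ omitted variables reduces the margin to $e^{-\Theta(k)}$ for large $k$.

We have not determined the constants in the exponent, the behaviour at $c=1$, or what happens for other parameter laws. Corollary 5 does not cover PC or MMPC, which examine only some conditioning sets.

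## Appendix A: Proofs

### A.1 Preliminaries

For $x\in\mathbb R^V$, write

$$R_v(x)=x_v-\sum_uB_{uv}x_u,\qquad Q(x)=x^{\mathsf T}\Theta x=\sum_v\frac{R_v(x)^2}{\sigma_v^2}.$$

The quadratic form of $K(U)$ is obtained by setting $x=0$ outside $U\cup\{i,j\}$ and minimizing $Q$ over $x_U$. We repeatedly use the following identity, valid for $\pi_z>0$:

$$\min_{(x_z)}\Bigl[\frac{(a+\sum_z\alpha_zx_z)^2}{\sigma^2}+\sum_z\pi_zx_z^2\Bigr]=\frac{a^2}{s},\qquad s=\sigma^2+\sum_z\frac{\alpha_z^2}{\pi_z}.\tag{2}$$

The minimum is attained at $x_z=-\alpha_za/(\pi_zs)$.

For $W\subseteq V$, let $H(W)$ consist of $W$, its children, and all edges with tail in $W$. On vectors supported on $W$, the form $Q$ involves only the parameters of $H(W)$. If $H(W)$ is a forest, such vectors satisfy

$$x_z=\sum_f\beta_fR_f(x),\qquad|\beta_f|\le1.\tag{3}$$

Here $f$ ranges over the ancestors of $z$ in $H(W)$, and $\beta_f$ is the product of the weights on the path from $f$ to $z$. A vertex counts as its own ancestor.

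Let $r$ be a vertex of a DAG $\mathcal G_0$ with inverse covariance matrix $\Theta^0$. A *pendant collider at $r$* adds vertices $i,j,y$ and edges from each of $i,j,r$ to $y$. The shielded version also adds $i\to j$. The unshielded version instead adds a vertex $y'$ and edges from $i$ and $j$ to $y'$.

**Lemma 1.** *Let $r\in U\subseteq V(\mathcal G_0)$, and put*

$$g=\bigl((\Theta^0_{UU})^{-1}\bigr)_{rr},\qquad h(g)=\frac{B_{iy}B_{jy}}{\sigma_y^2+B_{ry}^2g}.$$

*Then $K_{ij}(U)=h(g)-B_{ij}/\sigma_j^2$ in the shielded version, and $K_{ij}(U)=h(g)+B_{iy'}B_{jy'}/\sigma_{y'}^2$ in the unshielded version. In both, $K_{ii},K_{jj}\ge1/2$.*

*Proof.* For fixed $x_r$, the terms of $Q$ from $\mathcal G_0$ have minimum $x_r^2/g$. Eliminate $x_r$ from $R_y$ by (2), and read off the coefficient of $x_ix_j$. The terms $R_i$ and $R_j$ give the diagonal bounds. ∎

### A.2 Proof of Theorem 1

The argument is a nonlinear version of the greedy expansion in a base below two [12].

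Let $d=2\ell+3$. Let $\mathcal G_0$ have a spine $u_1\to\dots\to u_\ell$ and teeth $u_t\to z_t$ for $1\le t\le\ell$. Attach a shielded pendant collider at $r=u_1$. The maximum degree is three.

Take spine weights $b_t\in[0.79,0.8]$ and tooth weights in $[0.2,0.205]$. Take all variances in $\mathcal G_0$, except that of $r$, in $[1,1.01]$. Put

$$s_t=\frac{B_{u_tz_t}^2}{\sigma_{z_t}^2}\in[0.039,0.043],\qquad\varphi_t(\pi)=\frac{b_t^2\pi}{1+\sigma_{u_{t+1}}^2\pi}.$$

Each $\varphi_t$ is increasing and $0.64$-Lipschitz on $[0,\infty)$, and $\varphi_t([0,0.08])\supseteq[0,0.046]$.

For $a\in\{0,1\}^\ell$, let $U$ consist of the spine and the teeth with $a_t=0$. Minimizing $Q$ from the far end of the comb gives $1/g=\sigma_r^{-2}+\pi_1$, where

$$\pi_\ell=a_\ell s_\ell,\qquad\pi_t=a_ts_t+\varphi_t(\pi_{t+1}).$$

Given a target $\tau_1\in[0,0.08]$, set $a_t=1$ exactly when $\tau_t\ge s_t$. In either case $\tau_t-a_ts_t\in[0,0.046]$. For $t<\ell$, this remainder therefore equals $\varphi_t(\tau_{t+1})$ for some $\tau_{t+1}\in[0,0.08]$, and we continue. The Lipschitz bound gives

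$$|\pi_1-\tau_1|\le0.046\cdot0.64^{\ell-1}.$$

Eight parameters remain. Start from $B_{iy}=B_{jy}=0.7$, $B_{ry}=0.5$ and $\sigma_i^2=\sigma_j^2=\sigma_y^2=\sigma_r^2=1.5$. Choose $B_{ij}\approx0.396$ so that the expression for $K_{ij}$ in Lemma 1 vanishes at $\pi_1=0.04$. At this point, (1) gives $\Theta_{ij}>0.06$ and $\Theta_{ir}=\Theta_{jr}>0.2$.

The expression for $K_{ij}$ is strictly increasing in $\pi_1$. Hence there is a box around this point, independent of $\ell$, on which it has a zero $\tau_1\in[0,0.08]$ and those three entries of $\Theta$ exceed $0.05$. All colliders of the DAG are at $y$, so the single-set margins are at least $0.05$.

The derivative of $K_{ij}$ in $\pi_1$ is at most $0.8^4g^2\le2$. The set $U$ constructed from $\tau_1$ thus satisfies $|K_{ij}(U)|\le0.092\cdot0.8^{d-5}\le0.8^d$. ∎

For Remark 2, note that the digits $a_t$ do not depend on $\ell$, and that each finite model is a marginal of the infinite one. By martingale convergence, the conditional covariance of $X_i$ and $X_j$ given $X_y$ and all selected teeth is the limit of the finite ones, which is zero.

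### A.3 Proof of Theorem 2

(a) Each triangle contains exactly one collider, and the expected number of triangles is at most $c^3/6$. By (1), $\Theta_{ij}$ is affine in the weight of the shielding edge, with slope at least $1/2$ in absolute value. So $|\Theta_{ij}|\le x$ has probability at most $(5/6)\cdot4x$.

Non-adjacent vertices with exactly one common child have $|\Theta_{ij}|\ge0.02$. The expected number of pairs with at least two common children is at most $\binom d4p^4\le c^4/24$. For such a pair, $\Theta_{ij}$ is affine in $B_{iy}$ with absolute slope at least $0.1$, which gives probability at most $(5/6)\cdot20x$. Union bounds finish the proof.

(b) The numbers of triangles and four-cycles in the skeleton converge to Poisson variables with means $c^3/6$ and $c^4/8$ [1]. With high probability these cycles are vertex-disjoint, because two intersecting ones form a bounded subgraph with more edges than vertices.

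We may generate the DAG by ordering the vertices of the skeleton uniformly at random. A four-cycle then consists of two parents and two common children with probability $1/3$, independently for disjoint cycles. Disjoint cycles also have independent parameters. By (1), the triangles contribute independent copies of $\xi$, and these four-cycles contribute independent copies of $\xi'$. This proves the two limits.

An edge whose ends have no common child has $|\Theta_{ij}|\ge0.1$. The numbers of components that are single edges, or single unshielded colliders, tend to infinity in probability. The minima over these components converge to $0.1$ and $0.02$, respectively, which proves the remaining claims. ∎

### A.4 Proof of Theorem 3

We begin with a standard type of small-ball estimate.

**Lemma 2.** *Let $P$ be a polynomial in $s$ independent weights, of degree at most two in each. If some coefficient has absolute value $a>0$, then $\mathbb E|P|^{-1/4}\le C_0^sa^{-1/4}$, where $C_0$ is absolute.*

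*Proof.* A weight $w$ has bounded density and $|w|\le1$. Hence $\mathbb E|w-z|^{-1/2}\le C\max(1,|z|)^{-1/2}$ for all $z\in\mathbb C$.

For $s=1$, write $P=b\prod_t(w-z_t)$, with at most two factors. By Cauchy–Schwarz, $\mathbb E|P|^{-1/4}$ is at most a constant times $(|b|\prod_t\max(1,|z_t|))^{-1/4}$. The quantity in parentheses is at least half of every coefficient in absolute value.

For general $s$, integrate out the last variable, using the coefficient of the power with which it occurs in the chosen monomial. Then apply induction to that coefficient. ∎

*Proof of Theorem 3.* Fix a collider $i\to y\leftarrow j$ and a set $U\not\ni y$, and let $W=U\cup\{i,j\}$. The matrix $\Theta_{WW}$ is block diagonal along the components of $H(W)$. Removing from $U$ the vertices outside the component of $y$ does not change $K_{ij}(U)$. So assume that $H(W)$ is connected.

**Case 1: $H(W)$ is a tree.** The collider is then unshielded. Deleting $y$ puts its parents in different components. Minimizing within the component of a parent $z$ leaves a term $\pi_zx_z^2$. By (3) and Cauchy–Schwarz, $1/\pi_z$ is at most twice the number of ancestors of $z$ in $H(W)$. For parents $z\in U$, these ancestor sets are disjoint subsets of $U$. By (2),

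$$|K_{ij}(U)|=\frac{|B_{iy}B_{jy}|}{\sigma_y^2+\sum_{z\in U,\ z\to y}B_{zy}^2/\pi_z}\ge\frac{0.02}{1+|U|}.\tag{4}$$

**Case 2: $H(W)$ contains a cycle.** Let $e(W)$ be its number of edges, and condition on the graph and the variances. Up to sign, $P=K_{ij}(U)\det\Theta_{UU}$ is the minor of $\Theta$ with rows $U\cup\{i\}$ and columns $U\cup\{j\}$. By Cauchy–Binet, it has degree at most two in each of the $e(W)$ weights.

Setting all weights except $B_{iy}$ and $B_{jy}$ to zero shows that the coefficient of $B_{iy}B_{jy}$ is at least $2^{-|U|-1}$. Hadamard's inequality gives $\det\Theta_{UU}\le2^{e(W)}$. By Lemma 2, for an absolute $C_1>1$,

$$\mathbb E\bigl[|K_{ij}(U)|^{-1/4}\mid\mathcal G\bigr]\le C_1^{e(W)+|W|}.$$

Let $Z_k$ be the sum of $|K_{ij}(U)|^{-1/4}$ over all $(i,j,U)$ in Case 2 with $|U|=k$, and put $w=k+2$. Take a minimal connected subgraph $F$ of $H(W)$ that contains $W$ and a cycle. It has as many edges as vertices. Its vertices outside $W$ have degree at least two and are pairwise non-adjacent, so there are at most $w$ of them.

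The expected number of connected unicyclic subgraphs on $s$ vertices is at most $\binom dss^sp^s\le(ec)^s$. Each allows at most $2^ss^2$ choices of $(i,j,U)$. Given that $F$ is present, the expectation of $C_1^{e(W)}$ is at most $C_1^se^{(C_1-1)cw}$. Therefore

$$\mathbb EZ_k\le\sum_{s\le2w}(2ecC_1)^s\,s^2\,C_1^w\,e^{(C_1-1)cw}\le C_2^{k+1},$$

where $C_2$ depends only on $c$. By Markov's inequality, the probability that some term in Case 2 has $|K_{ij}(U)|<xe^{-C|U|}$ is at most

$$x^{1/4}\sum_{k\ge0}e^{-Ck/4}C_2^{k+1}\le Cx^{1/4}$$

for large $C$. Together with (4), this proves (a) for $x\le0.02$. For larger $x$, the claim is trivial once $C\ge3$.

For $c<1$, all components have $O(\log d)$ vertices with high probability, and those with cycles have $O_P(1)$ vertices in total [1]. Thus $|U|=O_P(1)$ in Case 2, where (a) applies. In Case 1 we use (4) with $|U|=O(\log d)$. This proves (b). ∎

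### A.5 Proof of Theorem 4

We find a large tree with many vertices that can be omitted or retained freely. We then show that the resulting conditional variances of its root are well spread, and finally attach a pendant collider. Constants depend only on a compact range of $c$ in $(1,\infty)$.

Large induced trees in sparse random graphs are classical [2]. We need several further properties, so we give a full proof.

**Lemma 3.** *There are constants $\varepsilon,\delta,C,D>0$ such that, for large $d$ and each $r\le\varepsilon d$, the following holds with probability at least $\delta$. For every $1\le k\le d$, there is a connected set $T\ni r$ with $|T|\le k$ such that:*

1. *The edges of $\mathcal G$ incident to $T$ form a tree, and every vertex of $T$ has degree at most $D+1$ in $\mathcal G$.*
2. *Directed paths inside $T$ have at most $1/\varepsilon$ edges. The root $r$ has a child in $\mathcal G$ and no parent in $T$.*
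3. *There are $M\ge\delta k-C$ distinct leaves $v_1,\dots,v_M\ne r$ of $T$, called switches. Each $v_l$ has a child outside $T$ and lies within distance $C\log(l+1)$ of $r$ in $T$.*

*Proof.* We explore the skeleton with a first-in, first-out queue. Initially only $r$ is seen and queued. Call $z$ *eligible for $u$* if $z\le(1-2\varepsilon)d$ and $|z-u|>\varepsilon d$. A step removes the first vertex $u$ from the queue and proceeds as follows.

- Query, one at a time, the unqueried pairs between $u$ and seen vertices. At the first edge found, reject $u$, remove the other endpoint from the queue if it is there, and end the step.
- If no edge was found, query the pairs between $u$ and unseen vertices, and mark each neighbour found as seen. If $D+1$ edges are found, reject $u$ and end the step immediately.
- Otherwise accept $u$ and enqueue its newly seen eligible neighbours.

An accepted vertex is a *switch* if it has exactly one newly seen neighbour, and that neighbour exceeds $(1-2\varepsilon)d$. That neighbour is a child and is never queued.

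A queued vertex other than $r$ has exactly one discovered edge, which leads to the accepted vertex that enqueued it. If it is accepted, all its other edges lead to previously unseen vertices. So the accepted vertices satisfy property 1 at all times. Eligibility gives property 2, provided the first step enqueues a vertex.

Run at most $t_*=\lfloor\varepsilon d/(D+2)\rfloor$ steps, so that at most $\varepsilon d$ vertices are seen. Let $q_t$ be the queue length and $M_t$ the number of switches after $t$ steps.

Given the past, the first phase finds an edge with probability at most $c\varepsilon$. All pairs in the second phase are unqueried, and at least $(1-6\varepsilon)d$ of them lead to eligible vertices. The number $Y$ of edges among these pairs satisfies $\mathbb E[Y;Y>D]\le(c^2+c)/D$. The increment of $q_t$ therefore lies in $[-2,D-1]$ and has conditional mean at least

$$(1-c\varepsilon)\Bigl(c(1-6\varepsilon)-\frac{c^2+c}{D}\Bigr)-1-c\varepsilon.$$

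Since $c>1$, this is positive for small $\varepsilon$ and large $D$. A step produces a switch with conditional probability at least $(1-c\varepsilon)\varepsilon dp(1-p)^d$. Choose a constant $0<\mu\le1/2$ such that both quantities are at least $2\mu$.

By Hoeffding's lemma, with $\theta=8\mu/(D+1)^2$, the processes $e^{-\theta(q_t-\mu t)}$ and $e^{-\theta(M_t-\mu t)}$ are supermartingales when stopped at the end of the exploration. Fix $t_0$ with $2e^{-\theta t_0/2}\le1/2$. With probability bounded below, each of the first $t_0$ steps enqueues exactly two vertices. Given this, the maximal inequality shows that, with probability at least $1/2$, neither $q_t-\mu t$ nor $M_t-\mu t$ later falls $t_0/2$ below its value at $t_0$. On this event,

$$q_t\ge\mu t+1,\qquad M_t\ge\mu t-t_0\qquad(t\le t_*).$$

Let $\tau_s$ be the first time at which no queued vertex has depth below $s$. All queued vertices then have depth $s$, and a step removes at most two of them. Hence $\tau_{s+1}\ge(1+\mu/2)\tau_s$, with $\tau_1=1$. The vertex processed at step $t$ thus has depth $O(\log(t+1))$. The $l$-th switch is processed at a step $t\le(l+t_0)/\mu$, so its depth is $O(\log(l+1))$.

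Let $T$ consist of the vertices accepted in the first $\min(k,t_*)$ steps. Property 3 follows. ∎

Call $r$ *good* if the conclusion of Lemma 3 holds. This depends only on the graph. For a good $r$ and a given $k$, let $U_0$ consist of the vertices of $T$ that are not switches and have a child in $\mathcal G$. For $A\subseteq\{1,\dots,M\}$, put

$$U_A=U_0\cup\{v_l:l\in A\},\qquad g(A)=(\Theta_{U_AU_A}^{-1})_{rr}.$$

Since $r$ has no parent in $T$ and $\Theta_{rr}\le D+2$, we have $1/(D+2)\le g(A)\le2$.

**Lemma 4.** *There is a constant $C$ such that, for all parameters in the allowed ranges, all $A$ and all $l\in A$,*

$$\bigl|(\Theta_{U_AU_A}^{-1})_{rv_l}\bigr|\ge(l+1)^{-C}.$$

*Proof.* Write $U=U_A$ and $x=\Theta_{UU}^{-1}e_r$, extended by zero. Among vectors supported on $U$, this vector minimizes $Q$ subject to its value $x_r=g(A)$.

The graph $H(U)$ is a forest of degree at most $D+1$. Its directed paths have at most $L=\lceil1/\varepsilon\rceil+1$ edges, so each vertex has at most $N=(D+1)^{L+1}$ ancestors in it.

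Form the bipartite graph that joins each variable $x_u$, $u\in U$, to the residuals $R_w$ in which it occurs. It is a forest, because contracting the edges between $x_u$ and $R_u$ gives $H(U)$. Every edge of the path in $T$ from $r$ to $v_l$ has its tail in $U$. Hence $x_r$ and $x_{v_l}$ are joined in the bipartite forest by a path through $O(\log(l+1))$ residuals.

Consider a residual $R_w$ on this path, and let $x_u$ be its neighbour on the side of $r$. Write $R_w=\alpha_ux_u+\sum_z\alpha_zx_z$, where all coefficients have absolute value in $[0.2,1]$. Deleting $R_w$ puts the variables $x_z$ in distinct components, none containing $x_r$. Let $\pi_zx_z^2$ be the minimum, for fixed $x_z$, of the terms of $Q$ in its component. We claim that

$$\frac{0.04^L}{2N}\le\pi_z\le D+2.\tag{5}$$

The upper bound follows by setting the other variables to zero. If $z$ is a parent of $w$, the component contains the residuals of all ancestors of $z$, and (3) gives $\pi_z\ge1/(2N)$.

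Otherwise $z=w$. Every vertex of $U$ has a child, so we can follow a directed path from $w$ to a first vertex $f\notin U$. Expand $x_f$ as in (3), but stop at $w$:

$$0=x_f=\beta x_w+\sum_a\beta_aR_a(x).$$

Here $|\beta|\ge0.2^L$ and $|\beta_a|\le1$. The sum has at most $N$ residuals, all in the component of $x_w$. Cauchy–Schwarz gives (5).

By minimality of $x$, the values $x_z$ are the minimizers in (2) with $a=\alpha_ux_u$. By (5), $|x_z|\ge\gamma|x_u|$ for a constant $\gamma>0$. Multiplying along the path proves the lemma. ∎

**Lemma 5.** *Fix a graph in which $r$ is good, and fix $k$. Let $A,A'$ be independent uniform subsets of $\{1,\dots,M\}$, independent of the random parameters. For all $\eta>0$,*

$$\mathbb P\bigl(|g(A)-g(A')|\le\eta\bigr)\le2^{-M}+C\eta.$$

*Proof.* The sets agree with probability $2^{-M}$. They first differ at $l$ with probability $2^{-l}$. Condition on such a pair, with $l\in A\setminus A'$ by symmetry.

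Let $v=v_l$, and let $z\notin T$ be a child of $v$. By property 1, $v$ is the only neighbour of $z$ in $T$. Thus $g(A')$ does not depend on $B_{vz}$, and $g(A)$ depends on it only through the term $B_{vz}^2/\sigma_z^2$ of $\Theta_{vv}$. By Lemma 4, throughout $B_{vz}^2\in[0.04,0.64]$,

$$-\frac{\partial g(A)}{\partial(B_{vz}^2)}=\frac{(\Theta_{U_AU_A}^{-1})_{rv}^2}{\sigma_z^2}\ge\tfrac12(l+1)^{-2C}.$$

The density of $B_{vz}^2$ is at most $5$. Given all other parameters, the event therefore has probability at most $20(l+1)^{2C}\eta$. Multiply by $2^{-l}$ and sum over $l$. ∎

*Proof of Theorem 4(a).* **Finding the collider.** Count the pendant colliders of the required type that satisfy the following conditions:

- The added vertices, ordered as $i<j<y$ or $i<j<y<y'$, all exceed $d/2$ and have no other incident edges.
- The root satisfies $r\le\varepsilon d/2$ and is good in the graph $\mathcal G_0$ obtained by deleting the added vertices.

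With $s\in\{3,4\}$ added vertices, there are $\Omega(d^{s+1})$ choices. The graph $\mathcal G_0$ is independent of the pairs incident to the added vertices. By Lemma 3, each choice succeeds with probability at least $\delta p^{s+1}(1-p)^{sd}$. The count thus has mean bounded below.

The count is at most the number of $s$-cycles, which has bounded second moment. By Cauchy–Schwarz, it is positive with probability bounded below. Condition on such a graph and choose one of these colliders. Define $U_A$ and $g(A)$ in $\mathcal G_0$.

**Reducing to one weight.** Condition also on

$$B_{iy},B_{jy}\in[0.6,0.7],\qquad B_{ry}\in[0.2,0.3],\qquad B_{jy'}\in[0.7,0.8],$$

and on all added vertices having variance in $[1,1.1]$. The condition on $B_{jy'}$ is dropped in the shielded case. This event has constant probability and is independent of the parameters of $\mathcal G_0$. On it, $h\in[0.28,0.49]$ and $h'\le-0.008$ throughout $[0,2]$.

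In the shielded case, put $b=B_{ij}$ and $F(A)=\sigma_j^2h(g(A))$. In the unshielded case, put $b=B_{iy'}$ and $F(A)=-\sigma_{y'}^2h(g(A))/B_{jy'}$. In both cases $b$ is independent of $F$, and $|F(A)|\in[0.28,0.77]$. Lemma 1 gives

$$|K_{ij}(U_A)|\le|b-F(A)|.$$

**Covering a set of constant measure.** We finish with a second-moment argument of the kind used for Bernoulli convolutions [10]. A similar exponential precision is known for random subset sums [7].

Let $\eta=2^{-M}/100$, and let $E$ be the union over $A$ of the intervals $[F(A)-\eta,F(A)+\eta]$. This set lies in the support of $b$. For fixed parameters, define

$$f(t)=\mathbb P_A\bigl(|F(A)-t|\le\eta\bigr),\qquad\chi=\mathbb P_{A,A'}\bigl(|F(A)-F(A')|\le2\eta\bigr).$$

Then $\int f=2\eta$ and $\int f^2\le2\eta\chi$. By Cauchy–Schwarz, the Lebesgue measure of $E$ satisfies $|E|\ge2\eta/\chi$.

Since $|F(A)-F(A')|\ge0.008\,|g(A)-g(A')|$, Lemma 5 gives $\mathbb E\chi\le C\eta$. By Jensen's inequality,

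$$\mathbb P(b\in E)=\tfrac56\,\mathbb E|E|\ge\frac{5}{3C}.$$

When $b\in E$, some $A$ has $|K_{ij}(U_A)|\le\eta$. Finally, $|U_A|\le k$, $y\notin U_A$ and $M\ge\delta k-C$. This proves (a) after renaming constants.

*Proof of Theorem 4(b).* Split the causal order into consecutive blocks of $d'=\lceil2d/c\rceil$ vertices, ignoring any remainder. There are at least $\lfloor c/3\rfloor\ge c/6$ blocks. They induce independent copies of $\mathrm{ER}(d',pd')$, with $pd'\in[2,3]$. For small enough $\delta$, the condition $c\le\delta d$ ensures $d'\ge d_0$.

Conditioning on all earlier variables and omitting all later ones gives a block exactly the covariance of its induced model. Colliders inside a block keep their type. Hence $m_d$ is at most the corresponding margin of every block. Apply (a) with $k=d'$ to each block, and use independence. ∎

### A.6 Proof of Corollary 5

By Theorem 4(a) and Remark 1, with probability at least $\delta$ the model has an edge $i\to j$ and a set $S$ for which the partial correlation satisfies $|\rho|\le2Ce^{-\delta d}$. Fix such a model, with law $P$.

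Replace the conditional law of $(X_i,X_j)$ given $X_S$ by the product of its two marginals. Keep the law of $X_S$, and the conditional law of the remaining variables given $(X_i,X_j,X_S)$. The result is a Gaussian law $P_0$ that satisfies the null hypothesis, and

$$\mathrm{KL}(P^{\otimes n}\,\|\,P_0^{\otimes n})=-\tfrac n2\log(1-\rho^2)=O(e^{-\delta d}).$$

By Pinsker's inequality, the test for $(i,j,S)$ accepts under $P$ with probability at least $1-\alpha-o(1)$. When it accepts, the edge is deleted. ∎
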